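# Sharp Exponents for the Nearest Neighbor Density Estimator and the Bahadur–Kiefer Remainder under Stationary Negative Association with Polynomial Covariance Decay

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a strictly stationary negatively associated sequence with continuous distribution function $F$ and $\mathrm{Cov}(F(X_1),F(X_{1+j}))=O(j^{-\alpha})$, $\alpha>2$. Put $\kappa=\max\{1-\alpha/4,\ 1/(2\alpha-1)\}$. We prove that the nearest neighbor estimator of a uniformly continuous density is strongly uniformly consistent if $k_n\ge n^{\kappa+\varepsilon}$ and $k_n/n\to0$. For a suitable such sequence, it is not uniformly consistent for any $k_n=O(n^{\kappa-\varepsilon})$. We also show that the worst-case exponent of the uniform Bahadur–Kiefer remainder is $\min\{1-1/\alpha,\ 3/4-1/(8\alpha-8)\}$. Both exponents change form at $\alpha=(9+\sqrt{17})/4$. For $2<\alpha\le3$, they are also the sharp exponents for strictly stationary $m$-asymptotically almost negatively associated samples.

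**Keywords:** nearest neighbor estimator; negative association; $m$-AANA samples; oscillation modulus; Bahadur–Kiefer representation

**MSC:** 62G07; 62G30; 60F15

## 1. Introduction

Let $X_1,\dots,X_n$ have a common density $f$. The nearest neighbor estimator of Loftsgaarden and Quesenberry [1] is
$$f_n(x)=\frac{k_n}{2na_n(x)},$$
where $a_n(x)$ is the least $a$ such that $[x-a,x+a]$ contains at least $k_n$ observations.

For independent samples and uniformly continuous $f$, Devroye and Wagner [2] proved strong uniform consistency when $k_n/n\to0$ and $k_n/\log n\to\infty$. The results under negative dependence ask for far more neighbors. Yang [3] treated negatively associated samples, Wang and Hu [4] widely orthant dependent samples, Wu and Wang [5] AANA samples, and Liu et al. [6] $m$-AANA samples. All of them take $k_n$ of larger order than $\sqrt n$. Their proofs bound the fluctuation of the count in a short interval by the fluctuations for two half-lines.

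To do better, one needs the local oscillation of the empirical process. For independent samples it was determined by Stute [7], and it also governs the rate $n^{-3/4}$ in the quantile representation of Bahadur [8] and Kiefer [9]. Ling [10] studied that representation under negative association. For positively associated sequences with decaying covariances, increment bounds were given by Shao and Yu [11], Louhichi [12] and Demichev [13], and a Bahadur representation by Douge [14]. We work with the following two notions.

**Definition 1** ([15]). *A sequence is negatively associated (NA) if $\mathrm{Cov}(A,B)\le0$ whenever $A$ and $B$ are bounded coordinatewise nondecreasing functions of disjoint finite sets of its terms. It is $m$-NA if every subfamily with indices pairwise at least $m$ apart is NA.*

**Definition 2** ([16,17]). *A sequence is $m$-asymptotically almost negatively associated ($m$-AANA) if there are numbers $0\le q(n)\to0$ such that*
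$$\mathrm{Cov}(A,B)\le q(n)(\mathrm{Var}A\ \mathrm{Var}B)^{1/2}$$
*for all square integrable, coordinatewise nondecreasing $A=A(X_n)$ and $B=B(X_{n+m},\dots,X_{n+l})$.*

Throughout, $\{X_i\}$ is strictly stationary with continuous distribution function $F$, we write $U_i=F(X_i)$, and we assume
$$|\mathrm{Cov}(U_1,U_{1+j})|=O(j^{-\alpha})\quad\text{for some }\alpha>2.\tag{1}$$
Stationarity and (1) are not assumed in [6]. Under them we find the critical power of $n$ for the number of neighbors, and the worst-case Bahadur–Kiefer exponent. The answers are sharp for every $\alpha>2$ under $m$-NA, and for $2<\alpha\le3$ under $m$-AANA.

Section 2 contains the lemmas and Section 3 the main results. Section 4 constructs two extremal sequences. The main results are proved in Section 5, and Section 6 concludes.

For an interval $I$ of length $|I|$, put
$$N_n(I)=\#\{i\le n:U_i\in I\},\qquad \omega_n(h)=\sup_{I\subset[0,1],\ |I|\le h}\big|N_n(I)-n|I|\big|.$$
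Let $S_n(g)=\sum_{i\le n}(g(U_i)-Eg(U_i))$. Let $G_n$ be the empirical distribution function of $U_1,\dots,U_n$ and $G_n^{-1}$ its left-continuous inverse. The Bahadur–Kiefer remainder is
$$R_n=\sup_{0<u\le1}|G_n^{-1}(u)+G_n(u)-2u|.$$
The relevant exponents are
$$\kappa_1=\max\Big\{1-\frac\alpha4,\frac1{2\alpha-1}\Big\},\qquad \kappa_2=\max\Big\{1-\frac\alpha4,\frac1{2\alpha-2}\Big\},\qquad \gamma_i=\frac{1-2\kappa_i}{1-\kappa_i}.$$
We put $\alpha_0=(9+\sqrt{17})/4$. A dyadic length is a number $w=2^{-k}\le1$, and a dyadic interval has the form $[iw,(i+1)w)$. Positive constants $C,c$ may change from line to line, and may depend on the law of the sequence and on fixed exponents.

## 2. Preliminary Lemmas

In this section we assume, in addition to (1), that
$$\mathrm{Cov}(A(U_1),B(U_2,\dots,U_l))\le0\quad\text{for all bounded nondecreasing }A,B.\tag{2}$$
Write $\chi_I(u)=|I\cap(-\infty,u]|$ and $\pi_I=\chi_I/|I|$. A *$w$-bump* is a $(1/w)$-Lipschitz function $g:[0,1]\to[0,1]$ vanishing outside an interval $I_g$ of length at most $3w$.

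The first lemma is standard. Part (ii) is Newman's comparison argument [18].

**Lemma 1.**

*(i) $\mathrm{Var}\,N_n(I)\le n$ and $P(\omega_n(1)>x)\le Cn\exp\{-x^2/(8n)\}$.*

*(ii) Let $A,\tilde A$ be bounded functions of $U_1$, and $B,\tilde B$ bounded functions of $U_2,\dots,U_l$. If $\tilde A\pm A$ and $\tilde B\pm B$ are nondecreasing, then $|\mathrm{Cov}(A,B)|\le-\mathrm{Cov}(\tilde A,\tilde B)$.*

*(iii) If $I$ and $J$ each range over a family of disjoint intervals and $i\ne j$, then*
$$\sum_{I,J}|\mathrm{Cov}(\chi_I(U_i),\chi_J(U_j))|\le|\mathrm{Cov}(U_i,U_j)|.$$

**Proof.** By (2), the variance and moment generating function of the count in a half-line are at most their values under independence. Hoeffding's bound on the grid $\{i/n\}$ then gives (i). For (ii), apply (2) to $(\tilde A+A,\tilde B\pm B)$ and $(\tilde A-A,\tilde B\mp B)$ and add. For (iii), all the covariances are nonpositive, and $u-\sum_I\chi_I(u)$ and $u-\sum_J\chi_J(u)$ are nondecreasing. □

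**Lemma 2.** *For dyadic $w\le W$, let $\mathcal P$ be the set of pairs of dyadic intervals $I,J\subset[-1,3)$ with $|I|=w$, $|J|=W$ and $\mathrm{dist}(I,J)\le2W$. Then*
$$\omega_n(W)\le2\max_{\mathcal P}|S_n(\pi_I-\pi_J)|+4nw.$$

**Proof.** Consider an interval of length at most $W$, and let $J$ contain its left endpoint. Let $s$ be either endpoint, and let $I^-,I^+$ be the two neighbors of the dyadic interval of length $w$ containing $s$. Then
$$\pi_{I^+}\le1_{(s,\infty)}\le1_{[s,\infty)}\le\pi_{I^-},$$
and the means of these functions differ by at most $2w$. So the centered sum of either indicator is within $\max_{\mathcal P}|S_n(\pi_I-\pi_J)|+2nw$ of $S_n(\pi_J)$. Subtract the sums for the two endpoints. □

The next lemma is the main tool under NA. The usual Lipschitz covariance inequality would put $w^2$ in the last denominator. Keeping track of signs gives $wW$ instead.

**Lemma 3.** *Let $\{U_i\}$ be NA. Let $w\le W$ be dyadic, $y\ge0$ and $b\ge nw$. Suppose $\mathrm{Var}\,N_t(I)\le tb^2/n$ for $t\le n$ and $|I|\le4W$. Cut $\{1,\dots,n\}$ into consecutive blocks of lengths $t_l=T$, the last possibly shorter. Then*
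$$P\big(\omega_n(W)>(4y+12)b\big)\le\sum_lP(\omega_{t_l}(4W)>b)+\frac{Ce^{-y}}w+\frac{CnT^{1-\alpha}}{b^2wW}.$$

**Proof.** Fix $(I,J)\in\mathcal P$. The function $\pi_I-\pi_J$ is an average of signed indicators of intervals of length at most $4W$. Hence, outside an event whose probability is bounded by the first term on the right, all its centered block sums have modulus at most $b$, simultaneously for all pairs.

Let $\theta_1,\theta_2,\dots$ be its centered sums over the odd blocks, so that $\sum E\theta_l^2\le b^2$. Put
$$H_l=\exp\{\min(\theta_l/b,1)-E\theta_l^2/b^2\},$$
$$M_0=e^{-y},\qquad M_l=\min(1,M_{l-1}H_l),\qquad O_l=(M_{l-1}H_l-1)_+.$$
Since $e^{\min(x,1)}\le1+x+x^2$, we have $EH_l\le1$. Both $M=M_{l-1}$ and $H=H_l$ are nondecreasing in each block sum, with Lipschitz constants $1/b$ and $e/b$ respectively.

Let $A_I=b^{-1}\sum\pi_I(U_i)$, summed over the first $l-1$ odd blocks, and $B_I=eb^{-1}\sum\pi_I(U_i)$, summed over the $l$th. Define $A_J,B_J$ likewise. The functions $M+A_J$, $A_I-M$, $H+B_J$ and $B_I-H$ are nondecreasing in the observations. Therefore
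$$\begin{aligned}\mathrm{Cov}(M,H)&\le-\mathrm{Cov}(M,B_J)-\mathrm{Cov}(A_J,H)-\mathrm{Cov}(A_J,B_J)\\&\le-\mathrm{Cov}(A_I,B_J)-\mathrm{Cov}(A_J,B_I)-\mathrm{Cov}(A_J,B_J).\end{aligned}\tag{3}$$
Let $\Gamma_{IJ}$ be the sum of the last expression over $l$. From $M_l+O_l=M_{l-1}H_l$ we get $E\sum O_l\le e^{-y}+\Gamma_{IJ}$. From $M_{l-1}H_l=M_l(1+O_l)$ we get $M_0\prod H_l\le\exp(\sum O_l)$. By Markov's inequality,
$$P\Big(\sum\theta_l>(y+2)b,\ \max|\theta_l|\le b\Big)\le e^{-y}+\Gamma_{IJ}.$$
For the lower tail, replace $\theta_l$ by $-\theta_l$ and apply (3) to $-M$ and $-H$. The even blocks are treated in the same way.

There are $O(1/w)$ pairs, and each $J$ occurs in $O(W/w)$ of them. Distinct blocks of equal parity are at least $T$ apart. So Lemma 1(iii) and (1) give $\sum_{\mathcal P}\Gamma_{IJ}\le CnT^{1-\alpha}/(b^2wW)$. Lemma 2 finishes the proof. □

Say that $V(\beta)$ holds if $\mathrm{Var}\,N_t(I)\le Ct|I|^\beta$ for all $t$ and all $I\subset[0,1]$. The next two lemmas show that a variance bound gives a tail bound, which in turn gives a better variance bound.

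**Lemma 4.** *Let $\{U_i\}$ be NA and satisfy $V(\beta)$ with $0\le\beta<1$. Put*
$$p=\frac{2-\beta}{1-\beta},\qquad p'=\min\{2\alpha-1,\ 4+p(\alpha-3)\}.$$
*For each $\varepsilon>0$ there is $C$ such that*
$$P(\omega_t(h)>Cb^{1+\varepsilon})\le Ct\,b^{\varepsilon-p'}$$
*whenever $b\ge1$, $0<h\le1$, $t\le b^p$ and $th^\beta\le b^2$.*

**Proof.** We may take $b$ large. Put $y=\log^2b$. For $t\le b^2$, Lemma 1(i) gives $P(\omega_t(1)>yb)\le Cte^{-y^2/8}$. This settles the case $\beta=0$.

Let $\beta>0$ and $h_t=\min\{1,(b^2/t)^{1/\beta}\}$. Fix a small $\eta>0$, and put $b_0=yb$ and $b_k=8(4y+12)b_{k-1}$. We show by induction that
$$P(\omega_t(h_t)>b_k)\le C_k\,t\,b^{\alpha\eta-p'}\qquad\text{for }t\le\min(b^p,b^{2+k\eta}).$$
The range $t\le b^2$ has been treated. For $b^2<t\le b^p$ we have $h_t\ge b/t$. Apply Lemma 3 with $n=t$, with $8b_{k-1}$ in place of $b$, and with
$$T=\lfloor tb^{-\eta}\rfloor,\qquad h_t\le W<2h_t,\qquad b/(2t)<w\le b/t.$$
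Its variance hypothesis follows from $V(\beta)$.

Since $\omega_{t_l}(4W)\le8\omega_{t_l}(h_{t_l})$, the induction hypothesis bounds the first term. The second is at most $Cte^{-y}$. The third is at most
$$Ct\,b^{\alpha\eta}\cdot t^{2-\alpha}b^{-3}h_t^{-1}.$$
On $[b^2,b^p]$ the factor $t^{2-\alpha}b^{-3}h_t^{-1}$ is a multiple of a power of $t$. Its endpoint values are $b^{1-2\alpha}$ and $b^{-4-p(\alpha-3)}$, so it is at most $b^{-p'}$. This completes the induction. Take $\eta\le\varepsilon/\alpha$ and $k=\lceil p/\eta\rceil$. □

**Lemma 5.** *If $\{U_i\}$ is NA, then $V(\beta)$ holds for every $0\le\beta<\gamma_1$.*

**Proof.** Lemma 1(i) gives $V(0)$. Suppose $V(\beta)$ holds with $\beta<\gamma_1$. Then $p<1/\kappa_1$, which is equivalent to $p'>p$.

Let $g$ be a $w$-bump with $w\le1$, and let $0<\theta\le1-\beta=1/(p-1)$. Put $b=w^{-\theta}$, $t=\lfloor b^p\rfloor$ and $N=N_t(I_g)$. Then $tw\le b$, $tw^\beta\le b^2$ and $N\le3b+3\omega_t(w)$. Applying Lemma 4 with $b,2b,4b,\dots$ gives, for small $\varepsilon$,
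$$EN^2\le Cb^{1+\varepsilon}EN+Ct\sum_{k\ge0}(2^kb)^{2-p'+3\varepsilon}\le Ct\,b^{3\varepsilon}(wb+b^{2-p'}).$$
By stationarity and $g\ge0$,
$$t\sum_{0\le j<t}Eg(U_1)g(U_{1+j})\le EN_{2t}(I_g)^2\le4EN^2.$$
For lags $j\ge t$ we use Lemma 1(ii). Thus, for every $n$,
$$n^{-1}\mathrm{Var}\,S_n(g)\le Cb^{3\varepsilon}(wb+b^{2-p'})+Ct^{1-\alpha}w^{-2}.$$
For $\varepsilon$ small enough, this is $O(w^{\beta'})$ for any given
$$\beta'<\min\{1-\theta,\ \theta(p'-2),\ \theta p(\alpha-1)-2\}.\tag{4}$$

To pass from bumps to an interval $(s,s+w]$, start with the $w$-bump $\pi_{[s,s+w]}-\pi_{[s+w,s+2w]}$ and repeatedly halve the two ramps, keeping their left endpoints fixed. This writes the indicator as that bump plus two signed $2^{-k}w$-bumps for each $k\ge0$. Minkowski's inequality gives $V(\beta')$ for every positive $\beta'$ satisfying (4).

At $\theta=1-\beta$, the first entry in (4) equals $\beta$. The other two are at least $(p'-2)/(p-1)>(p-2)/(p-1)=\beta$. So a slightly smaller $\theta$ makes all three exceed $\beta$. By continuity, the gain is locally uniform in $\beta\in[0,\gamma_1)$. Hence the supremum of the admissible exponents is at least $\gamma_1$. □

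Condition (2) alone does not compare two blocks. In that case we add one observation at a time, in the manner of the Lindeberg-type moment arguments in Rio [19]. For dyadic $w$, put
$$\tau(t,w,\rho)=t^{-1}\sum_IE[N_t(I)^2;\ N_t(I)>\rho],$$
summed over the dyadic intervals of length $w$. It is nondecreasing in $w$. Call a family of $w$-bumps *regular* if each $I_g$ meets $[0,1]$ and consists of three consecutive dyadic intervals of length $w$, and no point lies in more than nine of the $I_g$.

**Lemma 6.** *Let $\mathcal G$ be a regular family of $w$-bumps. Let $T\ge1$ be an integer, $\rho\ge3Tw$, $y\ge1$ and $x=y(\rho+\sqrt{n\rho w})$. Then*
$$\sum_{g\in\mathcal G}E(|S_n(g)|-x)_+^2\le Cn\{T^{1-\alpha}w^{-2}+\rho e^{-cy}+\tau(T,w,\rho/6)\}.$$

**Proof.** Put $\lambda=cy/x$ with a small $c\le1$, so that $\lambda\rho\le1$. Define $\phi$ by $\phi(0)=\phi'(0)=0$ and $\phi''(s)=\min\{1,e^{\lambda(|s|-x)}\}$. Then $\phi'$ is $1$-Lipschitz, $\phi''$ is $\lambda$-Lipschitz, and
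$$\phi(s)\ge\tfrac12(|s|-x)_+^2,\qquad\phi''(s+z)\le e^{\lambda|z|}\phi''(s),\qquad\phi''\le2e\lambda^2\phi+e^{1-cy}.$$
The last bound follows by treating $|s|\ge1/\lambda$ and $|s|<1/\lambda$ separately.

Fix $g$. Put $g_i=g(U_i)$ and $L_i=\sum_{j=i}^n(g_j-Eg_j)$, with $L_i=0$ for $i>n$. Let $N^{(i)}$ be the number of $U_i,\dots,U_{i+T-1}$ in $I_g$. Every point between $L_i$ and $L_{i+1}$ is within $N^{(i)}+\rho$ of $L_{i+T}$. By the mean value theorem,
$$\phi(L_i)-\phi(L_{i+1})\le(g_i-Eg_i)\phi'(L_{i+T})+(g_i+3w)\big\{2e^2\rho\,\phi''(L_{i+T})+2N^{(i)}1_{\{N^{(i)}>\rho\}}\big\}.$$
Put
$$u_g=w^{-2}\sum_{j\ge T}|\mathrm{Cov}(\chi_{I_g}(U_1),\chi_{I_g}(U_{1+j}))|,\qquad z_g=T^{-1}E[N_{2T}(I_g)^2;\ N_{2T}(I_g)>\rho].$$
By Lemma 1(ii), the covariances of $g_i$ with $\phi'(L_{i+T})$ and with $\rho\phi''(L_{i+T})$ are at most $u_g$. Averaging over $T$ consecutive values of $i$ and using $3w\le\rho/T$ gives
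$$E[(g_i+3w)N^{(i)};\ N^{(i)}>\rho]\le2z_g.$$
Therefore $M=\max_iE\phi(L_i)$ satisfies
$$M\le Cn\{u_g+z_g+\rho w(\lambda^2M+e^{-cy})\}.$$
Since $n\rho w\lambda^2\le c^2$, the term containing $M$ on the right can be absorbed.

Now sum over $g$. There are $O(1/w)$ bumps, and $\sum u_g\le CT^{1-\alpha}w^{-2}$ by Lemma 1(iii). Finally, $N_{2T}(I_g)$ is a sum of six counts, each over $T$ observations and one dyadic interval. Hence $\sum z_g\le C\tau(T,w,\rho/6)$. □

**Lemma 7.** *Let $p=1/\kappa_2$ and $\varepsilon>0$. Then $\tau(t,w,Cb^{1+\varepsilon})\le Cb^{2-p+\varepsilon}$ whenever $b\ge1$, $t\le b^p$ and $tw\le b$.*

**Proof.** Take $b$ large and $\eta>0$ small. Put $y=\log^2b$, $b_0=2yb$ and $b_k=30yb_{k-1}$. We show by induction that
$$\tau(t,w,b_k)\le C_kb^{2-p+\alpha\eta}\qquad\text{for }t\le\min(b^p,b^{2+k\eta}),\ tw\le b.$$
For $t\le b^2$, the left side is at most $tP(\omega_t(1)>yb)$, and Lemma 1(i) applies.

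For $t>b^2$, monotonicity lets us assume $w>b/(2t)$. For each dyadic $I$ of length $w$, take the trapezoidal $w$-bump $g$ equal to one on $I$. Apply Lemma 6 with $n=t$, $T=\lfloor tb^{-\eta}\rfloor$ and $\rho=6b_{k-1}$. Here $N_t(I)\le S_t(g)+3b$ and $b_k\ge2x+6b$. So $N_t(I)>b_k$ implies $N_t(I)\le2(S_t(g)-x)_+$. Consequently,
$$\tau(t,w,b_k)\le C\{b^{\alpha\eta}t^{3-\alpha}b^{-2}+\rho e^{-cy}+\tau(T,w,b_{k-1})\}.$$
Since $p\le2\alpha-2$ and $p(4-\alpha)\le4$, the inequality $t^{3-\alpha}b^{-2}\le b^{2-p}$ holds at $t=b^2$ and $t=b^p$, hence between them. Conclude as in Lemma 4. □

## 3. Main Results

In Theorems 1–3, $\{X_i\}$ is strictly stationary, $F$ is continuous, (1) holds, and one of the following is assumed:

- **(A)** the sequence is $m$-NA, and $(\kappa,\gamma)=(\kappa_1,\gamma_1)$;
- **(B)** the sequence is $m$-AANA, and $(\kappa,\gamma)=(\kappa_2,\gamma_2)$.

The first result bounds the oscillation at all scales at once.

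**Theorem 1.** *For every $\varepsilon>0$,*
$$\sup_{0\le h\le1}\frac{\omega_n(h)}{n^\kappa+\sqrt{nh^\gamma}}=O(n^\varepsilon)\quad a.s.$$

**Theorem 2.** *Let $F$ have a uniformly continuous density $f$. If $k_n/n\to0$ and $k_n\ge n^{\kappa+\varepsilon}$ for some $\varepsilon>0$ and all large $n$, then*
$$\sup_x|f_n(x)-f(x)|\to0\quad a.s.$$
*If $f$ is Lipschitz and $k_n=\lfloor n^{(2-\gamma)/(3-\gamma)}\rfloor$, this supremum is $O(n^{-1/(6-2\gamma)+\varepsilon})$ a.s. for every $\varepsilon>0$.*

**Theorem 3.** *For every $\varepsilon>0$, $R_n=O(n^{-1/2-\gamma/4+\varepsilon})$ a.s.*

The consistency threshold and the Bahadur–Kiefer exponent under (A) cannot be improved.

**Theorem 4.** *For each $\alpha>2$ there is a strictly stationary NA sequence with standard normal marginals, satisfying (1), such that for every $\varepsilon>0$:*

*(i) if $k_n=O(n^{\kappa_1-\varepsilon})$, then $\sup_x|f_n(x)-f(x)|$ does not tend to zero in probability;*

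*(ii) $\limsup_nP(R_n>n^{-1/2-\gamma_1/4-\varepsilon})>0$.*

The sharp exponents under (A) are therefore as follows.

| Range | $\kappa_1$ | $\gamma_1$ | Bahadur–Kiefer exponent |
|---|---|---|---|
| $2<\alpha\le\alpha_0$ | $1-\alpha/4$ | $2-4/\alpha$ | $1-1/\alpha$ |
| $\alpha\ge\alpha_0$ | $1/(2\alpha-1)$ | $1-1/(2\alpha-2)$ | $3/4-1/(8\alpha-8)$ |

**Remark 1.** NA implies $m$-AANA, and $\kappa_1=\kappa_2$ for $2<\alpha\le3$. In that range the table is also sharp under (B). For $\alpha>3$ we prove only that the critical exponent for $m$-AANA samples lies in $[\kappa_1,\kappa_2]$.

**Remark 2.** Liu et al. [6] require $k_n^2/(n\log n)\to\infty$ for uniform consistency and state the uniform rate $(\log n/n)^{1/6}$. Under stationarity and (1), Theorem 2 improves both by a power of $n$. We do not claim that its Lipschitz rate is optimal. Letting $\alpha\downarrow2$ in Theorem 4 shows that covariance decay $O(j^{-2})$ allows no polynomial improvement of the $\sqrt n$ condition. Theorem 4 also shows that no polynomial decay restores the conclusions of [2] or [9].

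## 4. Two Extremal Sequences

Both sequences are monotone functions of a Gaussian array of the following kind. Let $T_j$ be nondecreasing powers of two, let $v_j\in(0,1]$ be nonincreasing, and put $K_j(\ell)=T_j^{-1}(1-|\ell|/T_j)_+$.

**Lemma 8.** *There is a centered Gaussian array $D_i^j$, $i\in\mathbb Z$, $j\in\{1,2,\dots,\infty\}$, with*
$$\mathrm{Cov}(D_i^j,D_{i+\ell}^k)=1_{\{\ell=0\}}-1_{\{j\ne k\}}v_{j\wedge k}K_{j\wedge k}(\ell).\tag{5}$$
*For finite $j$ and $n\ge T_j$, let $P'$ be the law of $(D_1,\dots,D_n)$ after $\sqrt{v_j/n}$ is subtracted from $D_1^j,\dots,D_n^j$. Then $E(dP'/dP)^2\le e^2$.*

**Proof.** The Fourier transform of $v_jK_j$ is
$$a_j(z)=v_j\prod_{i\ge0:\ 2^i<T_j}\cos^2(2^{i-1}z),$$
which is nonincreasing in $j$. Restrict to the levels $1,\dots,J,\infty$, number the last one $J+1$, and put $a_0=1$ and $a_{J+1}=0$. The spectral matrix of (5) is
$$\sum_{r=1}^{J+1}(a_{r-1}-a_r)e_re_r^\top+\mathrm{diag}(a_1,\dots,a_{J+1}),$$
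where $e_r$ is the indicator vector of $\{r,\dots,J+1\}$. It is positive semidefinite, so the array exists.

The diagonal term shows that $D_i^j$ can be realized with a summand $\sqrt{v_j}\,T_j^{-1}\sum_{l=0}^{T_j-1}\zeta_{i+l}$, where the $\zeta$'s are independent standard normal variables, independent of everything else. Subtracting $n^{-1/2}$ from at most $2n$ of them gives the required shift. □

Suppose $U_i$ is a fixed function of $D_i$ and of auxiliary variables that are i.i.d. over $i$ and independent of $D$, and that this function is nondecreasing in $D_i$. Put $\Psi(D_i)=E(U_i\mid D_i)$.

We use the Gaussian interpolation formula (see [20]). For jointly Gaussian nondegenerate vectors $\xi,\xi'$ and Lipschitz $A,B$,
$$\mathrm{Cov}(A(\xi),B(\xi'))=\sum_{a,b}\mathrm{Cov}(\xi_a,\xi_b')\int_0^1E_s[\partial_aA(\xi)\,\partial_bB(\xi')]\,ds,$$
where under $E_s$ the cross-covariances are multiplied by $s$. The covariances (5) are nonpositive for $\ell\ne0$. Conditioning on $D$ therefore shows that $\{U_i\}$ is NA. Moreover, for $\ell\ge1$,
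$$|\mathrm{Cov}(U_0,U_\ell)|=\sum_{j\ne k}v_{j\wedge k}K_{j\wedge k}(\ell)\int_0^1E_s[\partial_j\Psi(D_0)\,\partial_k\Psi(D_\ell)]\,ds.\tag{6}$$

Formally, these facts are applied after replacing $D^j$ by $D^\infty$ for $j>J$, so that $D^\infty$ acts as level $J+1$. In both cases below the truncated variables converge almost surely, and the bounds are uniform in $J$. So NA and the covariance bounds pass to the limit.

We now omit the time index. The auxiliary variable $Z$ is standard normal, with distribution function $\Phi$.

**Case 1: a cascade, for $2<\alpha\le\alpha_0$.** Put $\gamma=2-4/\alpha$, $d_j=2^{-j}$ and $v_j=\eta^2d_j^\gamma$, with a small constant $\eta>0$. Let $T_j$ be the least power of two that is at least $d_j^{\gamma-2}$. Then $\sigma_j^2:=v_j/T_j\le\eta^2d_j^2$, and $\mathrm{Var}(D^j-D^k)=2\sigma_j^2$ for $j<k$. Define
$$m_j=\inf_{j\le k<\infty}(D^k-d_k),\qquad M_j=\sup_{j\le k<\infty}(D^k+d_k),$$
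with $m_0=-\infty$ and $M_0=\infty$. Almost surely $m_j\uparrow D^\infty$ and $M_j\downarrow D^\infty$.

Put $s_j=P(Z\ge m_j)$ and $I_j=(s_{j+1},s_j]$. Using an independent uniform variable, place $U$ uniformly in the cell $I_j$ if $m_j\le Z<m_{j+1}$, and in the cell $1-I_j$ if $M_{j+1}\le Z<M_j$. By symmetry $U$ is uniform on $[0,1]$, and it is nondecreasing in $D$.

**Proposition 1.** *This sequence satisfies (1). Moreover $|I_j|\asymp s_j-1/2\asymp d_j$, and*
$$P\Big(\big|N_n(I_j)-n|I_j|\big|\ge c\sqrt{nd_j^\gamma}\Big)\ge c\qquad(j\ge1,\ n\ge T_j).\tag{7}$$

**Proof.** First,
$$s_j-\tfrac12\le\sum_{k\ge j}(d_k+E|D^k-D^\infty|)\le Cd_j.$$
Let $\mathcal E_j$ be the event that $|D^\infty|\le1$ and $|D^k-D^\infty|\le d_j/16$ for all $k\ge j$. For small $\eta$, Chebyshev's inequality gives $P(\mathcal E_j)\ge1/2$. On $\mathcal E_j$ we have $m_j=D^j-d_j\le m_{j+1}-3d_j/8$. Hence $|I_j|\ge cd_j$.

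Next,
$$\Psi=\text{const}+\sum_{j\ge1}c_j(\Phi(m_j)+\Phi(M_j)),$$
where $c_j\le Cd_j$ is the distance between the midpoints of $I_{j-1}$ and $I_j$. If the infimum defining $m_j$ is attained at $k>j$, then
$$\sum_{i=j}^{k-1}\frac{D^i-D^k}{d_i}\ge\frac{k-j}2.$$
For $i<i'<k$, (5) gives $\mathrm{Cov}(D^i-D^k,D^{i'}-D^k)=\sigma_{i'}^2$. So the sum has variance at most $4\eta^2(k-j)$, and the event has probability at most $e^{-(k-j)/(32\eta^2)}\le16^{j-k}$. The same holds for $M_j$. Therefore
$$\|\partial_k\Psi\|_2\le C\sum_{j\le k}d_j4^{j-k}\le Cd_k.$$
By (6), the Cauchy–Schwarz inequality and $d_j^4\asymp T_j^{-\alpha}$,
$$|\mathrm{Cov}(U_0,U_\ell)|\le C\sum_{j:\,T_j>\ell}\sigma_j^2d_j^2\le C\ell^{-\alpha}.$$

To prove (7), let $N=N_n(I_j)$, and let $N'$ be the same count after $a=\sqrt{v_j/n}$ is subtracted from level $j$. The shift leaves $m_{j+1}$ unchanged. It lowers $m_j$ by at most $a$, and by exactly $a$ on $\mathcal E_j$. Given $D$, the difference $N'-N$ is thus a sum of independent Bernoulli variables with parameters at most $a$. Also $E(N'-N)\ge cna$ and $na\ge\eta$.

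The Paley–Zygmund inequality gives $P(N'-N\ge cna)\ge c$. So at least one of $N,N'$ differs from $n|I_j|$ by at least $cna/2$ with probability at least $c/2$. By Lemma 8, $P(N'\in B)\le e\,P(N\in B)^{1/2}$ for every set $B$. This proves (7). □

**Case 2: rare clusters, for $\alpha>\alpha_0$.** Take $T_j=2^j$ and $v_j=1$. The variables $Y=Z+D^\infty$ are independent over time. Let $G$ be their distribution function. The process $Q^j=D^\infty-D^j$ has covariance $2K_j$. Put
$$\sigma_j^2=2/T_j,\qquad\lambda_j^2=(2\alpha-3)\log T_j,\qquad y_j=1/j,\qquad B_j=(y_j,\ y_j+1/(2j^2)].$$
The bands $B_j$ are separated by gaps of order $j^{-2}$.

Call an observation with $Y\in B_j$ *marked* if $Z+D^j\le y_j-\lambda_j\sigma_j$, that is, if $Y-y_j\le Q^j-\lambda_j\sigma_j$. Let $\mu_j(A)=P(Y\in A\cap B_j,\text{ marked})$ and $w_j=\mu_j(\mathbb R)$. Define
$$U=\begin{cases}G(y_j)+\mu_j((y_j,Y]),&Y\in B_j,\text{ marked},\\ G(Y)+\mu_j((Y,\infty)),&Y\in B_j,\text{ unmarked},\\ G(Y),&Y\notin\bigcup_jB_j.\end{cases}$$
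This is the probability rank after the marked outcomes are moved to the bottom of their band. So $U$ is uniform and nondecreasing in $D$. The marked outcomes of $B_j$ fill $I_j=(G(y_j),G(y_j)+w_j]$.

**Proposition 2.** *This sequence satisfies (1), and as $j\to\infty$,*
$$w_j=T_j^{1-\alpha+o(1)},\qquad P(N_{T_j}(I_j)>0)\le T_j^{3/2-\alpha+o(1)}.\tag{8}$$

**Proof.** Integrating over $Z$ gives
$$w_j\le E(Q^j-\lambda_j\sigma_j)_+\le C\sigma_je^{-\lambda_j^2/2}\le CT_j^{1-\alpha}.$$
Given $Q^j$, the variable $D^\infty$ is normal with mean $Q^j/2$ and variance at most one. Restricting to $\lambda_j+1\le Q^j/\sigma_j\le\lambda_j+2$ and $|D^\infty|\le2$ gives $w_j\ge c\sigma_je^{-(\lambda_j+2)^2/2}$ for large $j$. This proves the first estimate.

The process $Q_i^j/\sigma_j$ has the law of a normalized moving sum of $T_j$ independent standard normal variables. By Doob's inequality, its maximum over $1\le i\le T_j$ has bounded mean. By Gaussian concentration, this maximum exceeds $\lambda_j$ with probability at most $e^{-(\lambda_j-C)^2/2}$ for large $j$. This proves the second estimate.

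Raising $D^j$ changes $U$ only by removing a mark. This happens where $Y-y_j=Q^j-\lambda_j\sigma_j$, and the jump of $U$ is at most $w_j+Y-y_j$. Hence
$$0\le\partial_j\Psi\le w_j+(Q^j-\lambda_j\sigma_j)_+.$$
Shifting all coordinates of $D$ together is equivalent to shifting $Z$, so $\sum_{k\le\infty}\partial_k\Psi\le1$. By (6),
$$|\mathrm{Cov}(U_0,U_\ell)|\le2\sum_{j<\infty}K_j(\ell)\,E\partial_j\Psi\le C\sum_{j:\,T_j>\ell}T_j^{-\alpha}\le C\ell^{-\alpha}.\qquad\square$$

In both cases the $U_i$ are independent and atomless given $D$, so there are almost surely no ties.

## 5. Proof of the Main Results

**Proof of Theorem 1.** In Definition 2, stationarity lets us shift the indices to infinity, so $q(n)$ can be replaced by zero. Splitting the sample into residue classes modulo $m$, we may assume NA in case (A) and (2) in case (B).

We claim that for each $\varepsilon\in(0,1)$ there is $\delta>0$ such that, with $r=\sqrt{nh^\gamma}$,
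$$P(\omega_t(h)>Cn^\varepsilon r)\le Ct\,n^{-1-\delta}\qquad(t\le n,\ n^{\kappa-1}\le h\le1).\tag{9}$$
In this range $r\ge n^\kappa$.

In case (A), put $b=n^{\varepsilon/2}r$. Choose $\beta<\gamma$ so close to $\gamma$ that $\gamma-\beta\le\varepsilon$ and $p(\kappa+\varepsilon/2)>1$, where $p=(2-\beta)/(1-\beta)$. Then $nh^\beta\le b^2$ and $b^p\ge n^{1+\delta}$ for some $\delta>0$. Since $p'>p$, Lemmas 4 and 5 give (9).

In case (B), put $p=1/\kappa$ and $\eta=\varepsilon/3$. For dyadic $w\in[n^{\kappa-1}/2,2h]$, take
$$b=w^{-1/(p-1)},\qquad T=\lfloor b^p\rfloor,\qquad\rho=Cn^\eta b,\qquad y=\log^2n.$$
Then $Tw\le b\le2n^\kappa$, $wb=b^{2-p}=w^\gamma$ and $T^{1-\alpha}w^{-2}\le Cw^\gamma$. For any regular family of $w$-bumps, Lemmas 6 and 7 give
$$\sum_gE\big(|S_t(g)|-Cn^{2\eta}r\big)_+^2\le Ct\,n^\eta w^\gamma.$$
Hence $P(\max_g|S_t(g)|>2Cn^{2\eta}r)\le Ct\,n^{-1-3\eta}$.

Apply this to the functions $|\pi_I-\pi_{I'}|$, where $I$ is dyadic of length $w$ and $I'$ is one of its halves or its right neighbor. Each such difference has constant sign, and the nonzero ones form a regular family. In Lemma 2, take the smaller length in $(n^{\kappa-1}/2,n^{\kappa-1}]$ and the larger in $[h,2h)$. Each function occurring there telescopes into $O(\log n)$ of these differences. This proves (9).

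Now take $n=2^k$. Apply (9) to every dyadic time block in $\{1,\dots,n\}$ and every dyadic $h\in[n^{\kappa-1},1]$. The total exceptional probability is $O(k^22^{-k\delta})$, which is summable. Every initial segment is a union of at most $k+1$ such blocks. The Borel–Cantelli lemma and monotonicity in $h$ finish the proof. □

**Proof of Theorem 2.** Put $h=k_n/n$. For small $\eta>0$,
$$\delta_n:=n^\eta\sqrt{nh^\gamma}/k_n=n^\eta(n^\kappa/k_n)^{1-\gamma/2}\to0.$$
By Theorem 1, almost surely for large $n$, every interval of $F$-measure $(1+\delta_n)h$ contains more than $k_n$ observations, and every interval of $F$-measure $(1-\delta_n)h$ contains fewer. So the $F$-measure of $[x-a_n(x),x+a_n(x)]$ lies between these two numbers. If $\bar f(x)$ is the average of $f$ on that interval, then $f_n(x)=(1+O(\delta_n))\bar f(x)$ uniformly in $x$.

Let $\Omega$ be the modulus of continuity of $f$. If $a_n(x)\le\sqrt h$, then $|\bar f(x)-f(x)|\le\Omega(\sqrt h)$. Otherwise $\bar f(x)\le\sqrt h$ and $f(x)\le\sqrt h+\Omega(\sqrt h)$. Since $f$ is bounded,
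$$\sup_x|f_n(x)-f(x)|=O\big(\delta_n+\sqrt h+\Omega(\sqrt h)\big)\quad a.s.$$
Both assertions follow. □

**Proof of Theorem 3.** Let $\xi=G_n^{-1}(u)$. Then $|\xi-u|\le\omega_n(1)/n$ and $|G_n(\xi)-u|\le\omega_n(0)/n$. Moreover,
$$\xi+G_n(u)-2u=\{\xi-u-G_n(\xi)+G_n(u)\}+\{G_n(\xi)-u\}.$$
Thus $R_n\le2n^{-1}\omega_n(\omega_n(1)/n)$. Apply Theorem 1 twice, noting that $n^{-1/2}\ge n^{\kappa-1}$. □

**Proof of Theorem 4.** Put $X_i=\Phi^{-1}(U_i)$, with $U_i$ from the appropriate case of Section 4. Write $\kappa=\kappa_1$ and $\gamma=\gamma_1$.

(i) Suppose that $k=k_n=O(n^{\kappa-\varepsilon})$ and that the estimator is uniformly consistent in probability. At the midpoint $x$ of the order statistics $X_{(i)}$ and $X_{(i+k)}$,
$$f_n(x)=\frac{k}{n(X_{(i+k)}-X_{(i)})}.$$
Let $j,n\to\infty$. The intervals $I_j$ approach $1/2$, and $G_n$ tends uniformly to the identity. So $U_{(i+k)}-U_{(i)}=(1+o_P(1))k/n$, uniformly over the spacings that meet $I_j$. Consequently,
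$$N_n(I_j)=(1+o_P(1))\,n|I_j|\qquad\text{whenever }n|I_j|/k_n\to\infty.\tag{10}$$

In Case 1, take $n=T_j$. Then $n|I_j|\asymp\sqrt{nd_j^\gamma}\asymp n^\kappa$, and (7) contradicts (10).

In Case 2, take $n=\lfloor T_j^{\alpha-1/2-\delta}\rfloor$ with a small $\delta>0$. By (8) and a union bound over blocks, $P(N_n(I_j)>0)\to0$. On the other hand, $n|I_j|=T_j^{1/2-\delta+o(1)}\ge n^{\kappa-\varepsilon/2}$. This again contradicts (10).

(ii) It suffices to treat small $\varepsilon$. Put $\Delta(s)=G_n(s)-s$ and $\Delta(I)=N_n(I)/n-|I|$. If $u=G_n(s)\in(0,1)$, then $G_n^{-1}(u)\le s\le G_n^{-1}(u+)$, and so $|\Delta(u)-\Delta(s)|\le R_n$. For $I=(s,s']$ and $I^*=(G_n(s),G_n(s')]$ it follows that
$$2R_n\ge|\Delta(I)|-|\Delta(I^*)|.\tag{11}$$
Put $e_n=n^{-1/2-\gamma/4-\varepsilon/2}$. We show that, with probability bounded away from zero along a subsequence, $|\Delta(I_j)|\ge ce_n$ while $\Delta(I_j^*)=o(e_n)$.

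*Case 1.* Choose $j$ with $d_j\asymp n^{-1/2-\varepsilon}$. Since $\alpha>2$, we have $n\ge T_j$ for large $n$. By (7), $|\Delta(I_j)|\ge ce_n$ with probability at least $c$.

The events $\{U_i\le1/2\}=\{Z_i\ge D_i^\infty\}$ are independent. So $\sqrt n\,\Delta(1/2)$ has a nondegenerate normal limit. By Markov's inequality, $I_j^*$ lies within $O_P(d_j)$ of $G_n(1/2)$. Thus, with probability arbitrarily close to one, $I_j^*$ is covered by a bounded deterministic family of cells $J$ with $|J|\asymp n^{-1/2}$.

Given the cell memberships, the observations in $J$ are independent and uniform on $J$. The Dvoretzky–Kiefer–Wolfowitz inequality gives, uniformly over intervals $J'\subset J$,
$$\Delta(J')=\frac{|J'|}{|J|}\Delta(J)+O_P(n^{-3/4}).$$
By Theorem 1, $\Delta(J)=O(n^{-1/2-\gamma/4+\varepsilon/4})$. Since $|I_j^*|/|J|=O_P(n^{-\varepsilon})$ and $\gamma<1$, we obtain $\Delta(I_j^*)=o_P(e_n)$.

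*Case 2.* Write $T=T_j$ and $w=w_j$. Choose a multiple $n$ of $T$ with $w\asymp n^{-1/2-\varepsilon}$. The counts in $I_j$ over successive blocks of length $T$ are $1$-dependent copies of $N=N_T(I_j)$. By (8),
$$EN^2\ge\frac{(Tw)^2}{P(N>0)}\ge T^{3/2-o(1)}w,\qquad(EN)^2=o(EN^2).$$
Adjacent counts have covariance at least $-(EN)^2$. Hence, for large $j$,
$$\Sigma^2:=\mathrm{Var}\,N_n(I_j)\ge\frac n{2T}EN^2\ge nwT^{1/2-o(1)}=nw^{\gamma+o(1)}.$$
Since $\alpha>3$ and $\varepsilon$ is small, $nw\ge T^2$, and so $T/\Sigma\to0$.

For a standardized $1$-dependent sum, the Kolmogorov distance to the normal law is at most a constant times the sum of the third absolute moments [21]. Here that bound is $O(T/\Sigma)$. As $e_n=o(\Sigma/n)$, we conclude that $P(|\Delta(I_j)|\ge e_n)\to1$.

On the image under $G$ of the gap just below $B_j$, the function $G_n$ coincides with the empirical distribution function of the independent variables $G(Y_i)$. That gap has length of order $(\log n)^{-2}$. Also $|I_j^*|=O_P(w)=o_P(n^{-1/2})$. By the binomial central limit theorem at $G(y_j)$, with probability tending to $1/2$,
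$$I_j^*\subset[G(y_j)-n^{-1/2}\log n,\ G(y_j)].$$
On this interval the oscillation of $\Delta$ is that of an independent sample, hence $O_P(n^{-3/4}\log n)=o_P(e_n)$.

In both cases (11) gives the assertion. □

## 6. Conclusions

For strictly stationary $m$-NA samples satisfying (1), the critical number of neighbors for uniform consistency is $n^{\kappa_1}$ and the worst-case Bahadur–Kiefer remainder is $n^{-1/2-\gamma_1/4}$, both up to factors $n^{\varepsilon}$. Below $\alpha_0$ these exponents are attained by a cascade that passes variance to ever shorter intervals. Above $\alpha_0$ they are attained by rare clusters of nearly equal observations. The same exponents are sharp for stationary $m$-AANA samples when $2<\alpha\le3$. The logarithmic factors, and the exact exponents for $m$-AANA samples when $\alpha>3$, are not determined here.

## References

1. Loftsgaarden, D.O.; Quesenberry, C.P. A nonparametric estimate of a multivariate density function. *Ann. Math. Stat.* **1965**, *36*, 1049–1051.
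2. Devroye, L.P.; Wagner, T.J. The strong uniform consistency of nearest neighbor density estimates. *Ann. Stat.* **1977**, *5*, 536–540.
3. Yang, S.C. Consistency of nearest neighbor estimator of density function for negative associated samples. *Acta Math. Appl. Sin.* **2003**, *26*, 385–395.
4. Wang, X.J.; Hu, S.H. The consistency of the nearest neighbor estimator of the density function based on WOD samples. *J. Math. Anal. Appl.* **2015**, *429*, 497–512.
5. Wu, Y.; Wang, X.J. On consistency of the nearest neighbor estimator of the density function and its applications. *Acta Math. Sin.* **2019**, *35*, 703–720.
6. Liu, X.; Wu, Y.; Wang, W.; Zhu, Y. On consistency of the nearest neighbor estimator of the density function for m-AANA samples. *Mathematics* **2023**, *11*, 4391.
7. Stute, W. The oscillation behavior of empirical processes. *Ann. Probab.* **1982**, *10*, 86–107.
8. Bahadur, R.R. A note on quantiles in large samples. *Ann. Math. Stat.* **1966**, *37*, 577–580.
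9. Kiefer, J. Deviations between the sample quantile process and the sample df. In *Nonparametric Techniques in Statistical Inference*; Cambridge University Press, 1970; pp. 299–319.
10. Ling, N.X. The Bahadur representation for sample quantiles under negatively associated sequence. *Stat. Probab. Lett.* **2008**, *78*, 2660–2663.
11. Shao, Q.M.; Yu, H. Weak convergence for weighted empirical processes of dependent sequences. *Ann. Probab.* **1996**, *24*, 2098–2127.
12. Louhichi, S. Weak convergence for empirical processes of associated sequences. *Ann. Inst. Henri Poincaré Probab. Stat.* **2000**, *36*, 547–567.
13. Demichev, V. On the invariance principle for empirical processes of associated sequences. arXiv:1509.07602, 2015.
14. Douge, L. The Bahadur representation of sample quantiles for associated sequences. arXiv:2206.05995, 2022.
15. Joag-Dev, K.; Proschan, F. Negative association of random variables, with applications. *Ann. Stat.* **1983**, *11*, 286–295.
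16. Chandra, T.K.; Ghosal, S. Extensions of the strong law of large numbers of Marcinkiewicz and Zygmund for dependent variables. *Acta Math. Hung.* **1996**, *71*, 327–336.
17. Nam, T.H.; Thuy, N.T.; Hu, T.C.; Volodin, A. Maximal inequalities and strong law of large numbers for sequences of m-asymptotically almost negatively associated random variables. *Commun. Stat. Theory Methods* **2016**, *46*, 2696–2707.
18. Newman, C.M. Asymptotic independence and limit theorems for positively and negatively dependent random variables. In *Inequalities in Statistics and Probability*; IMS, 1984; pp. 127–140.
19. Rio, E. *Asymptotic Theory of Weakly Dependent Random Processes*; Springer, 2017.
20. Joag-Dev, K.; Perlman, M.D.; Pitt, L.D. Association of normal random variables and Slepian's inequality. *Ann. Probab.* **1983**, *11*, 451–455.
21. Chen, L.H.Y.; Shao, Q.M. Normal approximation under local dependence. *Ann. Probab.* **2004**, *32*, 1985–2028.
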